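\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\TG}{F_{\mathrm{TG}}}
\newcommand{\HT}{F_{\mathrm{HT}}}

\title{\bf Exact worst-case convergence factors of alternating iterations based on double splittings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alternating Double Splitting (ADS) schemes solve a linear system by combining steps from several double splittings. We study all stationary schemes in which such steps are linked by a finite strongly connected graph. They include the TG-ADS and HT-ADS schemes. For double proper weak regular splittings, the convergence factor $\rho$ of such a scheme is less than one if and only if the coefficient matrix is semi-monotone. Suppose that there are at least two splittings, that their individual convergence factors are prescribed in $(0,1)$, and that a prescribed subset of them is regular. We show that the supremum of $\rho$ over semi-monotone matrices of all orders is given exactly by a linear program on the cycles of the graph. In terms of $\tau=-1/\ln\rho$, the supremum for two regular splittings is $\tau_2$ for TG-ADS and $\min\{2\tau_2,\frac34\tau_1+\frac12\tau_2\}$ for HT-ADS. When the second splitting is regular, we also prove sharp bounds for these two schemes which use the sizes of the delayed terms. They imply the main comparison theorems of Nandi, Mishra and Mishra under fewer hypotheses.
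\end{abstract}

\section{Introduction}

Large sparse linear systems
\begin{equation}\label{sys}
Ax=b,\qquad A\in\R^{m\times n},\quad b\in\R^m,
\end{equation}
are often solved by splitting the coefficient matrix. Following Berman and Plemmons \cite{berp}, a splitting $A=U-V$ is \emph{proper} if $U$ has the same range and null space as $A$. The iteration $x^{k}=U^\dag Vx^{k-1}+U^\dag b$ then tends to $A^\dag b$ whenever $\rho(U^\dag V)<1$. Here $\dag$ denotes the Moore--Penrose inverse and $\rho$ the spectral radius.

In 1997, Benzi and Szyld \cite{benz} proved that alternating two regular splittings of a monotone matrix gives a convergence factor no larger than that of either splitting. Mishra \cite{mis} carried this over to rectangular matrices. Three-step versions are due to Nandi \emph{et al.} \cite{nsm} and to Shekhar and Sharma \cite{ss}.

A \emph{double splitting} $A=P-R+S$, in the sense of Wo\'znicki \cite{woz}, leads instead to the iteration
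\begin{equation}\label{double}
x^{k}=P^\dag(Rx^{k-1}-Sx^{k-2}+b).
\end{equation}
Its convergence was studied by Shen and Huang \cite{shn} for monotone matrices, by Jena \emph{et al.} \cite{jmp} for rectangular matrices, and by Shekhar \emph{et al.} \cite{smm} for cone-preserving splittings. In 2019, Li \emph{et al.} \cite{li} combined two double splittings of a non-singular matrix into an alternating scheme. Nandi, Mishra and Mishra \cite{nmm} extended that scheme to rectangular matrices under the name TG-ADS and introduced a second one, HT-ADS.

Let $W_{12}$ and $\W_{12}$ be the iteration matrices of these two schemes, and let $T_1,T_2$ be those of the individual iterations \eqref{double}. Theorems 3.6 and 3.18 of \cite{nmm} state that
\begin{equation}\label{old}
\rho(W_{12})\le\min\{\rho(T_1),\rho(T_2)\},\qquad
\rho(\W_{12})\le\min\{\rho(T_1),\rho(T_2)\}.
\end{equation}
There $A^\dag\ge0$, the first splitting is weak regular, the second is regular, and $T_2\le T_1$ entrywise. Range and null space conditions are imposed, together with conditions on a preconditioned matrix. The second inequality also assumes $P_2^\dag(R_2+S_2)\le0$.

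This article asks how slow an alternating scheme can be when the individual convergence factors are known. Theorems \ref{upper} and \ref{sharp} answer this exactly for weak regular splittings of a semi-monotone matrix, any prescribed subset of which is regular. They cover two or more splittings with factors in $(0,1)$, and every scheme described by a finite strongly connected graph. For example, let both splittings in HT-ADS be regular. Then the two factors guarantee $\rho(\W_{12})\le\rho(T_2)$ precisely when $\rho(T_1)\le\rho(T_2)^{3/2}$. Theorem \ref{refined} replaces \eqref{old} by sharp bounds, without the range, null space and preconditioning assumptions.

Section 2 collects notation and two lemmas. Section 3 defines the general schemes and proves the convergence and comparison results, ending with a comparison of TG-ADS and HT-ADS with each other. Section 4 contains examples, and Section 5 summarizes the findings.

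\section{Prerequisites}

Inequalities between matrices or vectors are entrywise. We write $R(A)$ and $N(A)$ for the range and null space of $A$, $e$ for a vector of ones, and $e_p$ for the $p$-th unit vector. A matrix $A$ is \emph{semi-monotone} if $A^\dag\ge0$, and \emph{monotone} if it is also non-singular. For a square matrix $M$ with $\rho(M)<1$, put
\[
\tau(M)=-1/\ln\rho(M),
\]
with $\tau(M)=0$ if $\rho(M)=0$. This number increases with $\rho(M)$. Asymptotically, it is proportional to the number of iterations needed to reach a given accuracy. We read $1/\rho$ as $+\infty$ when $\rho=0$.

\subsection{Spectral radius and non-negative matrices}

\begin{theorem}[\cite{bpn,var}]\label{pf}
Let $M\ge0$ be a square matrix.
\begin{enumerate}
\item[(i)] $\rho(M)$ is an eigenvalue of $M$ with a non-negative eigenvector.
\item[(ii)] If $Mz\ge z$ for some $z\ge0$, $z\ne0$, then $\rho(M)\ge1$.
\item[(iii)] If $\rho(M)<1$, then $(I-M)^{-1}=\sum_{k\ge0}M^k\ge I$.
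\item[(iv)] If $0\le M'\le M$, then $\rho(M')\le\rho(M)$.
\end{enumerate}
\end{theorem}

Consider a recurrence $x^k=\sum_{d=0}^{D}F^{(d)}x^{k-d}+f$, where $D\ge1$, all $F^{(d)}\ge0$, and $F^{(0)}$ is nilpotent. Its \emph{iteration matrix} $M$ is the non-negative block companion matrix with first block row $(I-F^{(0)})^{-1}F^{(d)}$, $1\le d\le D$. Its \emph{symbol} is $F(t)=\sum_{d}t^dF^{(d)}$. A number $\lambda\ne0$ is an eigenvalue of $M$ if and only if
\begin{equation}\label{eig}
F(1/\lambda)x=x\quad\text{for some }x\ne0,
\end{equation}
and these vectors $x$ are the first blocks of the eigenvectors.

\begin{lemma}\label{symbol}
Let $M$ and $F$ be as above, and let $t>0$.
\begin{enumerate}
\item[(i)] Let $z\ge0$, with $z_p>0$ whenever the $p$-th row of $F(1)$ is non-zero. If $F(t)z\le z$, then $\rho(M)\le1/t$.
\item[(ii)] If $t\rho(M)<1$, then $\rho(F(t))<1$.
\item[(iii)] If $F(t)z\ge z$ for some $z\ge0$, $z\ne0$, then $\rho(M)\ge1/t$.
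\end{enumerate}
\end{lemma}

\begin{proof}
(i) The polynomial $G(s)=(I-F^{(0)})^{-1}(F(s)-F^{(0)})$ has non-negative coefficients and no constant term, and $G(t)z\le z$. Suppose that \eqref{eig} holds with $t|\lambda|>1$. The entries of $x$ belonging to zero rows of $F(1)$ vanish, so there is a least $c>0$ with $|x|\le cz$. But $x=G(1/\lambda)x$ gives
\[
|x|\le c\,G(1/|\lambda|)z\le\frac{c}{t|\lambda|}G(t)z\le\frac{c}{t|\lambda|}z,
\]
which contradicts the choice of $c$.

(ii) The function $s\mapsto\rho(F(s))$ is continuous and vanishes at $0$. If $\rho(F(t))\ge1$, then $\rho(F(s))=1$ for some $s\in(0,t]$. By Theorem \ref{pf}(i) and \eqref{eig}, $1/s$ is an eigenvalue of $M$, so $t\rho(M)\ge1$.

(iii) This follows from (ii) and Theorem \ref{pf}(ii).
\end{proof}

\subsection{Double proper splittings}

A double splitting $A=P-R+S$ is \emph{proper} if $R(P)=R(A)$ and $N(P)=N(A)$. Following \cite{jmp}, a double proper splitting is \emph{weak regular} if $P^\dag\ge0$, $P^\dag R\ge0$ and $P^\dag S\le0$. It is \emph{regular} if $P^\dag\ge0$, $R\ge0$ and $S\le0$. For double proper splittings $A=P_i-R_i+S_i$, write
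\[
B_i=P_i^\dag R_i,\qquad C_i=-P_i^\dag S_i,\qquad K_i=B_i+C_i,\qquad
T_i=\begin{pmatrix}B_i&C_i\\ I&0\end{pmatrix}.
\]
The iteration \eqref{double} for the $i$-th splitting has iteration matrix $T_i$ and symbol $F_i(t)=tB_i+t^2C_i$. We put $\rho_i=\rho(T_i)$ and $\tau_i=\tau(T_i)$. Since $P_i^\dag P_i=A^\dag A$ and $P_iP_i^\dag=AA^\dag$, we have
\begin{equation}\label{id}
K_i=A^\dag A-P_i^\dag A,\qquad K_iA^\dag=A^\dag-P_i^\dag,\qquad P_j^\dag P_iP_i^\dag=P_j^\dag.
\end{equation}

Call $z\ge0$ \emph{admissible} if $z_p>0$ whenever the $p$-th column of $A$ is non-zero. The $p$-th row of $P_i^\dag$, or of $A^\dag$, vanishes exactly when $e_p\in N(A)$. Hence $P_i^\dag e$ is admissible if $P_i^\dag\ge0$, and $A^\dag e$ is admissible if $A^\dag\ge0$. Every block row of the symbols below has some $P_i^\dag$ as a left factor. So vectors with admissible blocks satisfy the positivity requirement of Lemma \ref{symbol}(i).

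\begin{lemma}\label{test}
Let the $i$-th double proper splitting be regular and the $j$-th be weak regular. Let $1<s<1/\rho_i$. Then there are an admissible vector $u$ and a vector $g$, both independent of $j$, such that
\[
F_i(s)u\le u,\qquad g\ge(s-1)(R_i-2S_i)u\ge0,\qquad K_ju=u-P_j^\dag g\le u.
\]
\end{lemma}

\begin{proof}
By Lemma \ref{symbol}(ii), we may put $u=(I-F_i(s))^{-1}P_i^\dag e\ge P_i^\dag e$. This vector is admissible and $F_i(s)u\le u$. The vector
\[
g=e+(s-1)\bigl(R_i-(s+1)S_i\bigr)u
\]
has the stated lower bound, and $u=F_i(s)u+P_i^\dag e=K_iu+P_i^\dag g$. Thus $u\in R(P_i^\dag)$, so $A^\dag Au=u$, and \eqref{id} gives $P_i^\dag Au=P_i^\dag g$. Pre-multiplying by $P_j^\dag P_i$ yields $P_j^\dag Au=P_j^\dag g$. Hence $K_ju=u-P_j^\dag g$.
\end{proof}

\section{Main results}

\subsection{Formulation of general ADS schemes}

A \emph{pattern} $\G$ for $r$ splittings is a finite strongly connected directed graph, with loops and parallel arcs allowed, which carries the following data.
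\begin{itemize}
\item Each vertex $v$ has a label $i(v)\in\{1,\dots,r\}$, and every label occurs.
\item Exactly two arcs leave each vertex $v$: an \emph{$R$-arc} to a vertex $v'$ and an \emph{$S$-arc} to a vertex $v''$.
\item These arcs have integer \emph{lags} $d'_v,d''_v\ge0$, and every cycle has positive total lag.
\end{itemize}
A cycle means a directed closed walk without repeated vertices. Given double proper splittings $A=P_i-R_i+S_i$, $1\le i\le r$, the \emph{ADS scheme with pattern $\G$} is
\begin{equation}\label{scheme}
x_v^k=P_{i(v)}^\dag\Bigl(R_{i(v)}x_{v'}^{k-d'_v}-S_{i(v)}x_{v''}^{k-d''_v}+b\Bigr)\quad\text{for every vertex }v.
\end{equation}
The arcs of lag zero contain no cycle. So the vectors $x_v^k$ can be computed one after another, and the constant term of the symbol is nilpotent. We denote the iteration matrix by $M_\G$. The symbol acts on block vectors $\mathbf z=(z_v)$ by
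\begin{equation}\label{FG}
(F_\G(t)\mathbf z)_v=t^{d'_v}B_{i(v)}z_{v'}+t^{d''_v}C_{i(v)}z_{v''}.
\end{equation}

The iteration \eqref{double} has a pattern with one vertex. The following schemes have two vertices, with $i(v)=v$:
\begin{align*}
\text{TG:}\quad x_1^k&=P_1^\dag(R_1x_2^{k-1}-S_1x_2^{k-2}+b),& x_2^k&=P_2^\dag(R_2x_2^{k-1}-S_2x_1^{k}+b),\\
\text{HT:}\quad x_1^k&=P_1^\dag(R_1x_2^{k-1}-S_1x_2^{k-2}+b),& x_2^k&=P_2^\dag(R_2x_1^{k}-S_2x_2^{k-1}+b),\\
\text{TT:}\quad x_1^k&=P_1^\dag(R_1x_2^{k-1}-S_1x_1^{k-1}+b),& x_2^k&=P_2^\dag(R_2x_1^{k}-S_2x_2^{k-1}+b).
\end{align*}
The last one has iteration matrix $T_2T_1$. Eliminating $x_1^k$ from the first two gives the TG-ADS and HT-ADS iteration matrices of \cite{nmm},
\[
W_{12}=\begin{pmatrix}B_2+C_2B_1&C_2C_1\\ I&0\end{pmatrix},\qquad
\W_{12}=\begin{pmatrix}C_2+B_2B_1&B_2C_1\\ I&0\end{pmatrix}.
\]
Their symbols are
\[
\TG(t)=tB_2+C_2F_1(t),\qquad \HT(t)=tC_2+B_2F_1(t).
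\]
By \eqref{eig}, the elimination does not change the non-zero eigenvalues.

\subsection{Convergence analysis}

The first result uses the vector $A^\dag e$ as a common weight. This device is standard in the theory of asynchronous iterations; see \cite{fs}.

\begin{theorem}\label{conv}
Let $\G$ be a pattern and let $A=P_i-R_i+S_i$, $1\le i\le r$, be double proper weak regular splittings. Then $\rho(M_\G)<1$ if and only if $A$ is semi-monotone. In that case $x_v^k\to A^\dag b$ for every $v$ and all initial vectors.
\end{theorem}

\begin{proof}
Let $A^\dag\ge0$, and let every block of $\mathbf u$ be $u=A^\dag e$. By \eqref{id},
\[
(F_\G(1)\mathbf u)_v=u-P_{i(v)}^\dag e.
\]
This is strictly less than $u$ in each entry belonging to a non-zero column of $A$. The remaining rows of $F_\G(t)$ vanish. Hence $F_\G(t)\mathbf u\le\mathbf u$ for some $t>1$, and $\rho(M_\G)<1$ by Lemma \ref{symbol}(i). The constant sequence $x_v^k=A^\dag b$ solves \eqref{scheme} by \eqref{id}, so it is the limit.

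Conversely, let $\rho(M_\G)<1$. Then $\rho(F_\G(1))<1$ by Lemma \ref{symbol}(ii). Let $\mathbf X$ be the block column with all blocks equal to $A^\dag$. By \eqref{id}, $(I-F_\G(1))\mathbf X$ has the non-negative blocks $P_{i(v)}^\dag$. Theorem \ref{pf}(iii) gives $\mathbf X\ge0$.
\end{proof}

For the pattern of \eqref{double}, this recovers the fact that $\rho_i<1$ when $A^\dag\ge0$ (Theorem 3.6, \cite{jmp}).

\subsection{Comparison Results: general ADS schemes}

For a closed walk $\Gamma$ in $\G$, let $d(\Gamma)$ be its total lag. Among the arcs of $\Gamma$ that leave vertices with label $i$, count each $R$-arc once and each $S$-arc twice, with multiplicity. Call the total $\ell_i(\Gamma)$. For $\I\subseteq\{1,\dots,r\}$, define
\begin{equation}\label{lp}
\Theta_{\G,\I}=\min\Bigl\{\sum_{i\in\I}y_i\tau_i:\ y_i\ge0,\ \ \sum_{i\in\I}y_i\ell_i(\gamma)\ge d(\gamma)\text{ for every cycle }\gamma\Bigr\}.
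\end{equation}
We put $\Theta_{\G,\I}=+\infty$ if the constraints cannot be met.

The next two theorems show that \eqref{lp} is the exact worst case. The first proof uses two known tools. One is the use of entrywise geometric means, which underlies the log-convexity of the Perron root \cite{king,ejd}. The other is the construction of a potential from longest walks in a graph \cite{sch}.

\begin{theorem}\label{upper}
Let $\G$ be a pattern and let $A=P_i-R_i+S_i$, $1\le i\le r$, be double proper weak regular splittings of a semi-monotone matrix $A\in\R^{m\times n}$. If the splittings with $i\in\I$ are regular, then
\[
\tau(M_\G)\le\Theta_{\G,\I}.
\]
\end{theorem}

\begin{proof}
We may assume that \eqref{lp} is feasible. Let $y$ be an optimal point, and set $y_i=0$ for $i\notin\I$. The set $\I_+=\{i:y_i>0\}$ is non-empty, because cycles have positive lag. For $i\in\I_+$, choose $1<s_i<1/\rho_i$, and let $u_i$ be the vector of Lemma \ref{test} for $s=s_i$. Define $t>1$ and $\alpha_i>0$ by
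\[
\frac1{\ln t}=\sum_{i\in\I_+}\frac{y_i}{\ln s_i},\qquad \alpha_i=\frac{y_i\ln t}{\ln s_i}.
\]
Then $\sum\alpha_i=1$ and $s_i^{\alpha_i}=t^{y_i}$. All products below run over $\I_+$. The vector $z$ with entries $z_p=\prod_i(u_i)_p^{\alpha_i}$ is admissible. We claim that
\begin{equation}\label{holder}
F_j(t^{y_j})z\le z\qquad(1\le j\le r).
\end{equation}

Fix $j$. Put $\sigma_i=s_i$ if $i=j$, and $\sigma_i=1$ otherwise. Then $\prod_i\sigma_i^{\alpha_i}=t^{y_j}$. Since $F_j(1)=K_j$, Lemma \ref{test} gives $F_j(\sigma_i)u_i\le u_i$ for every $i\in\I_+$. By H\"older's inequality,
\begin{align*}
(F_j(t^{y_j})z)_p&=\sum_q\prod_i\bigl(\sigma_i(B_j)_{pq}(u_i)_q\bigr)^{\alpha_i}+\sum_q\prod_i\bigl(\sigma_i^2(C_j)_{pq}(u_i)_q\bigr)^{\alpha_i}\\
&\le\prod_i\bigl(F_j(\sigma_i)u_i\bigr)_p^{\alpha_i}\le z_p.
\end{align*}
This proves \eqref{holder}.

Give the $R$-arc leaving $v$ the weight $d'_v-y_{i(v)}$, and give the $S$-arc the weight $d''_v-2y_{i(v)}$. Since $y$ is feasible, no cycle has positive weight. Hence the walks starting at $v$, including the empty walk, have a finite maximum weight $\pi(v)$. By its definition,
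\[
d'_v+\pi(v')\le\pi(v)+y_{i(v)},\qquad d''_v+\pi(v'')\le\pi(v)+2y_{i(v)}.
\]
Let $\mathbf z$ have the blocks $t^{\pi(v)}z$. From \eqref{FG} and \eqref{holder},
\[
(F_\G(t)\mathbf z)_v\le t^{\pi(v)}F_{i(v)}(t^{y_{i(v)}})z\le t^{\pi(v)}z.
\]
Lemma \ref{symbol}(i) gives $\tau(M_\G)\le1/\ln t=\sum_{i\in\I_+}y_i/\ln s_i$. Letting $s_i\uparrow1/\rho_i$ completes the proof.
\end{proof}

\begin{theorem}\label{sharp}
Let $\G$ be a pattern for $r\ge2$ splittings, let $\I\subseteq\{1,\dots,r\}$, and fix $\rho_1,\dots,\rho_r\in(0,1)$. Among all matrices and splittings as in Theorem \ref{upper} with $\rho(T_i)=\rho_i$ for every $i$,
\[
\sup\tau(M_\G)=\Theta_{\G,\I}.
\]
The supremum is unchanged if $A$ is required to be a non-singular $M$-matrix.
\end{theorem}

\begin{proof}
By Theorem \ref{upper}, only the lower bound is needed. In this proof, $\tau_i=-1/\ln\rho_i$ denotes the prescribed value.

\emph{Step 1: a matrix for each closed walk.} Let $\Gamma$ be a closed walk through all vertices. Denote its arcs by $a_1,\dots,a_n$, where $a_p$ goes from $v_p$ to $v_{p+1}$ and has lag $d_p$. Indices are taken modulo $n$. For $L>0$, put
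\[
\kappa=\exp(-L/n),\qquad Z=\kappa\sum_{p=1}^ne_pe_{p+1}^{\mathsf T},\qquad A=I-Z.
\]
Then $A$ is a non-singular $M$-matrix. Let $X_i$ be the sum of the terms $\kappa e_pe_{p+1}^{\mathsf T}$ for which $i(v_p)=i$ and $a_p$ is an $R$-arc. Define $Y_i$ in the same way from the $S$-arcs.

For $i\in\I$, take
\[
P_i=I-(Z-X_i-Y_i),\qquad R_i=X_i,\qquad S_i=-Y_i.
\]
Here $P_i^{-1}\ge I$. So the splitting is regular, $B_i\ge X_i$ and $C_i\ge Y_i$. The matrix $P_i(I-F_i(t))$ is the identity minus a weighted cyclic shift, and its determinant is $1-\exp(-L)\,t^{\ell_i(\Gamma)}$. Hence $\tau(T_i)=\ell_i(\Gamma)/L$.

For $i\notin\I$, take
\[
P_i=A(I-X_i-Y_i)^{-1},\qquad R_i=P_iX_i,\qquad S_i=-P_iY_i.
\]
Then $P_i^{-1}=I+(Z-X_i-Y_i)A^{-1}\ge0$, $B_i=X_i$ and $C_i=Y_i$. So the splitting is weak regular. Since $\Gamma$ also meets another label, $F_i(t)$ is a weighted cyclic shift with a zero weight. It is therefore nilpotent for all $t$, and $\rho(T_i)=0$.

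Now put $t=\exp(L/d(\Gamma))$, so that $\prod_p\kappa t^{d_p}=1$. There are then positive numbers $\zeta_p$ with $\zeta_p=\kappa t^{d_p}\zeta_{p+1}$ for all $p$. Let $\mathbf z$ have the blocks $z_v=\sum_{p:\,v_p=v}\zeta_pe_p$. As $B_i\ge X_i$ and $C_i\ge Y_i$, the $p$-th entry of $(F_\G(t)\mathbf z)_{v_p}$ is at least $\kappa t^{d_p}\zeta_{p+1}=\zeta_p$. Thus $F_\G(t)\mathbf z\ge\mathbf z$, and Lemma \ref{symbol}(iii) gives
\[
\tau(M_\G)\ge d(\Gamma)/L.
\]

\emph{Step 2: choice of the walk.} The dual of \eqref{lp} is
\begin{equation}\label{dual}
\sup\Bigl\{\sum_\gamma\nu_\gamma d(\gamma):\ \nu_\gamma\ge0,\ \ \sum_\gamma\nu_\gamma\ell_i(\gamma)\le\tau_i\text{ for }i\in\I\Bigr\}.
\end{equation}
It has the feasible point $\nu=0$. By linear programming duality \cite{sch}, its value is $\Theta_{\G,\I}$, also when this is infinite. Let $\theta<\Theta_{\G,\I}$ and choose a feasible $\nu$ with $\sum\nu_\gamma d(\gamma)>\theta$. Since all $\tau_i>0$, we may scale $\nu$ down slightly so that also $\sum\nu_\gamma\ell_i(\gamma)<\tau_i$ for $i\in\I$.

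By strong connectivity, there is a closed walk through all vertices. Fix one, insert $\lfloor L\nu_\gamma\rfloor$ copies of each cycle $\gamma$ into it, and call the result $\Gamma_L$. As $L\to\infty$,
\[
\frac{d(\Gamma_L)}{L}\to\sum_\gamma\nu_\gamma d(\gamma),\qquad
\frac{\ell_i(\Gamma_L)}{L}\to\sum_\gamma\nu_\gamma\ell_i(\gamma).
\]
For large $L$, Step 1 therefore gives splittings with $\tau(M_\G)>\theta$ and $\rho(T_i)<\rho_i$ for all $i$.

\emph{Step 3: matching the prescribed factors.} Take the direct sum with the scalar regular splittings
\[
1=\frac1{1-\rho_i}-\frac{\rho_i}{1-\rho_i}+0.
\]
This raises $\rho(T_i)$ to exactly $\rho_i$ and does not decrease $\rho(M_\G)$. Since $\theta<\Theta_{\G,\I}$ was arbitrary, the theorem follows.
\end{proof}

We next solve \eqref{lp} for the three schemes with two vertices.

\begin{corollary}\label{three}
Let $A=P_1-R_1+S_1=P_2-R_2+S_2$ be double proper regular splittings of a semi-monotone matrix. Then
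\[
\tau(W_{12})\le\tau_2,\qquad
\tau(\W_{12})\le\min\Bigl\{2\tau_2,\ \frac34\tau_1+\frac12\tau_2\Bigr\},\qquad
\tau(T_2T_1)\le\frac{\tau_1+\tau_2}2.
\]
For every $\rho_1,\rho_2\in(0,1)$, each right-hand side is the supremum of the left-hand side.
\end{corollary}

\begin{proof}
Each pattern has three cycles. We name a cycle by its arcs and list $(\ell_1,\ell_2;d)$.
\begin{center}
\begin{tabular}{llll}
\hline
TG & $R_2$: $(0,1;1)$ & $S_2R_1$: $(1,2;1)$ & $S_2S_1$: $(2,2;2)$\\
HT & $S_2$: $(0,2;1)$ & $R_2R_1$: $(1,1;1)$ & $R_2S_1$: $(2,1;2)$\\
TT & $S_2$: $(0,2;1)$ & $R_2R_1$: $(1,1;1)$ & $S_1$: $(2,0;1)$\\
\hline
\end{tabular}
\end{center}
For $\I=\{1,2\}$, the extreme points of the feasible set in \eqref{lp} are $(0,1)$ for TG, $(0,2)$ and $(\frac34,\frac12)$ for HT, and $(\frac12,\frac12)$ for TT. Apply Theorems \ref{upper} and \ref{sharp}.
\end{proof}

The first inequality appears, with additional hypotheses, in \cite{li} and in Theorem 3.5 of \cite{nmm}. The second shows that $\rho(\W_{12})\le\rho_2$ whenever $\rho_1\le\rho_2^{3/2}$, and that the exponent $3/2$ cannot be lowered. For regular splittings with factors in $(0,1)$, HT-ADS can be slower than both individual iterations exactly when
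\[
\rho_2^{3/2}<\rho_1<\rho_2^{1/2}.
\]

We can also identify the patterns for which an inequality like \eqref{old} holds with no relation between the splittings.

\begin{corollary}\label{class}
Let $\G$ be a pattern for $r\ge2$ splittings, and fix a label $i$. The inequality $\rho(M_\G)\le\rho_i$ holds for all double proper regular splittings of all semi-monotone matrices if and only if $\ell_i(\gamma)\ge d(\gamma)$ for every cycle $\gamma$. In that case it still holds if the splittings other than the $i$-th are only weak regular.
\end{corollary}

\begin{proof}
If the cycle condition holds, apply Theorem \ref{upper} with $\I=\{i\}$, for which $y_i=1$ is feasible. If $\ell_i(\gamma)<d(\gamma)$ for some $\gamma$, choose $\nu_\gamma>0$ with $\nu_\gamma\ell_i(\gamma)\le1<\nu_\gamma d(\gamma)$. Prescribe $\tau_i=1$ and $\tau_j>\nu_\gamma\ell_j(\gamma)$ for $j\ne i$, and take $\I=\{1,\dots,r\}$. Then \eqref{dual} gives $\Theta_{\G,\I}>\tau_i$, and Theorem \ref{sharp} provides a counterexample.
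\end{proof}

For instance, let both arcs of the vertex $v=i(v)$ go to $v-1$ with lag $0$ for $2\le v\le r$, and let both arcs of vertex $1$ go to $r$ with lag $1$. The cycle condition then holds for every label. With all $S_i=0$, this gives the inequality of Benzi and Szyld \cite{benz} for any number of proper regular splittings.

\subsection{Comparison Results: TG-ADS and HT-ADS schemes}

We now take the sizes of the delayed terms into account. Let $\omega,\delta\in[0,1]$ satisfy
\begin{equation}\label{frac}
C_1\le\omega K_1,\qquad C_2\ge\delta K_2.
\end{equation}
For weak regular splittings this is no restriction, since $\omega=1$ and $\delta=0$ are always allowed. Put $\eta=\rho_2^2/((1-\delta)\rho_2+\delta)$, with $\eta=0$ if $\rho_2=0$. For $0\le c\le1$, define
\[
\chi_c(t)=t+c(t^2-t),\qquad
\Lambda(c)=\frac{(1-c)\eta+\sqrt{(1-c)^2\eta^2+4c\eta}}2.
\]
If $0<\rho_2<1$, then $1/\Lambda(c)$ is the solution $t>1$ of $\chi_c(t)=\chi_\delta(1/\rho_2)=1/\eta$. In that case $\Lambda$ is strictly increasing, $\Lambda(1)<1$ and $\Lambda(\delta)=\rho_2$.

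\begin{theorem}\label{refined}
Let $A$ be semi-monotone. Let $A=P_1-R_1+S_1$ be a double proper weak regular splitting and $A=P_2-R_2+S_2$ a double proper regular splitting, satisfying \eqref{frac}. Then
\begin{equation}\label{ref}
\rho(W_{12})\le\Lambda(\omega\delta),\qquad \rho(\W_{12})\le\Lambda\bigl(\omega(1-\delta)\bigr).
\end{equation}
For all $\rho_1,\rho_2\in(0,1)$ and $\omega,\delta\in[0,1]$, there is a $2\times2$ example with these parameters in which both inequalities are equalities.
\end{theorem}

\begin{proof}
Let $1<s<1/\rho_2$. Lemma \ref{test} gives an admissible $u$ with $F_2(s)u\le u$ and $K_1u\le u$. For $t\ge1$,
\[
F_1(t)u=tK_1u+(t^2-t)C_1u\le\chi_\omega(t)u.
\]
Let $F$ be either $\TG$ or $\HT$. Then $F(t)u\le(\beta B_2+\beta'C_2)u$, where
\[
(\beta,\beta')=(t,\chi_\omega(t))\ \text{ for TG},\qquad (\beta,\beta')=(\chi_\omega(t),t)\ \text{ for HT}.
\]
We have $(1-\delta)\beta+\delta\beta'=\chi_c(t)$, with $c=\omega\delta$ for TG and $c=\omega(1-\delta)$ for HT. Choose $t>1$ with $\chi_c(t)=\chi_\delta(s)$, and put $\xi=(s^2-s)-(\beta'-\beta)$. Then $\delta\xi=\beta-s$, and so
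\[
F_2(s)-\beta B_2-\beta'C_2=\xi\,(C_2-\delta K_2).
\]

We check that $\xi\ge0$. For HT this follows from $\beta'\le\beta$. For TG we have $c\le\delta$, so $t\ge s$ and $\delta\xi=t-s\ge0$. This settles the case $\delta>0$. If $\delta=0$, then $t=s$ and $\xi=(1-\omega)(s^2-s)\ge0$.

Thus $F(t)u\le F_2(s)u\le u$. By Lemma \ref{symbol}(i), the spectral radius in question is at most $1/t$. Letting $s\uparrow1/\rho_2$ gives \eqref{ref}.

For equality, put $\mu=1/\chi_\omega(1/\rho_1)\in(0,1)$ and
\[
A=\begin{pmatrix}1&-1\\-\eta&1\end{pmatrix},\qquad
P_1=\begin{pmatrix}1&0\\-\eta&\frac{1-\eta}{1-\mu}\end{pmatrix},\qquad
P_2=\begin{pmatrix}1&-1\\0&1\end{pmatrix}.
\]
All three matrices are monotone. Take $S_1=\omega(A-P_1)$, $S_2=\delta(A-P_2)$ and $R_i=P_i+S_i-A$. Then
\[
K_1=\begin{pmatrix}0&1\\0&\mu\end{pmatrix},\quad
K_2=\begin{pmatrix}\eta&0\\\eta&0\end{pmatrix},\quad
F_1(t)=\chi_\omega(t)K_1,\quad F_2(t)=\chi_\delta(t)K_2.
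\]
The first splitting is weak regular, the second is regular, and \eqref{frac} holds. Their convergence factors are $\rho_1$ and $\rho_2$ by \eqref{eig}. Since $K_2e=K_2K_1e=\eta e$, we get $F(t)e=\eta\chi_c(t)e$ for both schemes. At $t=1/\Lambda(c)$ this equals $e$, and Lemma \ref{symbol}(iii) gives equality in \eqref{ref}.
\end{proof}

The monotonicity of $\Lambda$ has the following consequence.

\begin{corollary}\label{cor}
Under the hypotheses of Theorem \ref{refined}, the following hold.
\begin{enumerate}
\item[(i)] $\rho(W_{12})\le\rho_2$. The inequality is strict if $\rho_2>0$, $\delta>0$ and $\omega<1$.
\item[(ii)] If $\omega(1-\delta)\le\delta$, then $\rho(\W_{12})\le\rho_2$. The inequality is strict if $\rho_2>0$ and $\omega(1-\delta)<\delta$.
\end{enumerate}
\end{corollary}

\begin{remark}
Corollary \ref{cor} contains Theorems 3.4--3.6 and 3.16--3.18 of \cite{nmm}. The assumption $T_2\le T_1$ gives $\rho_2\le\rho_1$. The assumption $P_2^\dag(R_2+S_2)\le0$ is \eqref{frac} with $\omega=1$ and $\delta=\frac12$. The conditions on ranges, null spaces and preconditioned matrices are not needed.
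\end{remark}

Under the assumption $T_2\le T_1$, the minimum in \eqref{old} is always $\rho_2$. The next result also applies when the first iteration is the faster one.

\begin{theorem}\label{min}
Let $A=P_1-R_1+S_1=P_2-R_2+S_2$ be double proper regular splittings of a semi-monotone matrix.
\begin{enumerate}
\item[(i)] If $R_2\le R_1-2S_1$, then $\rho(W_{12})\le\min\{\rho_1,\rho_2\}$.
\item[(ii)] If $-S_2\le R_1-2S_1$ and $-S_1\le R_2-2S_2$, then $\rho(\W_{12})\le\min\{\rho_1,\rho_2\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $1<t<1/\rho_1$, and take $u,g$ from Lemma \ref{test} with $i=1$ and $s=t$. Under the hypotheses of (i) and (ii), respectively,
\begin{align*}
\TG(t)u&\le tB_2u+C_2u=u-P_2^\dag\bigl(g-(t-1)R_2u\bigr)\le u,\\
\HT(t)u&\le tC_2u+B_2u=u-P_2^\dag\bigl(g+(t-1)S_2u\bigr)\le u.
\end{align*}
Applying Lemma \ref{symbol}(i) and letting $t\uparrow1/\rho_1$ gives the bound $\rho_1$ in both cases. The bound $\rho_2$ in (i) is Corollary \ref{cor}(i).

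For the bound $\rho_2$ in (ii), let $1<t<1/\rho_2$ and take $u,g$ with $i=2$ and $s=t$. Then
\[
F_1(t)u=tu-tP_1^\dag\bigl(g+(t-1)S_1u\bigr)\le tu.
\]
Hence $\HT(t)u\le tK_2u\le F_2(t)u\le u$, and we conclude as before.
\end{proof}

\subsection{Comparison Results: HT-ADS against TG-ADS}

Theorem 3.20 of \cite{nmm} gives conditions for $\rho(\W_{12})\le\rho(W_{12})$. We first observe that these conditions hold only when the two iteration matrices are equal.

\begin{remark}
Put $\Delta=B_2-C_2$. The theorem cited concerns weak regular splittings of a semi-monotone matrix, and its assumptions include
\[
N(S_2)=N(A),\qquad \Delta(I-B_1)\le0,\qquad \Delta P_1^\dag A\ge0.
\]
The first gives $\Delta A^\dag A=\Delta$, so the third reads $\Delta(I-K_1)\ge0$. Since $\rho(B_1)\le\rho(K_1)<1$, both $(I-B_1)^{-1}$ and $(I-K_1)^{-1}$ are non-negative. Hence $\Delta\le0$ and $\Delta\ge0$. So $B_2=C_2$ and $W_{12}=\W_{12}$.
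\end{remark}

The following criterion applies also when the two schemes differ.

\begin{theorem}\label{versus}
Let $A=P_1-R_1+S_1=P_2-R_2+S_2$ be double proper weak regular splittings of a semi-monotone matrix. Suppose that $I-tP_1^\dag S_2$ is non-singular for all $t>1$, and put
\[
E(t)=P_2^\dag(R_2+S_2)\,(I-tP_1^\dag S_2)^{-1}P_1^\dag\,(R_2-S_2+S_1).
\]
If $E(t)\ge0$ for all $t>1$, then $\rho(\W_{12})\le\rho(W_{12})$. If $E(t)\le0$ for all $t>1$, then $\rho(W_{12})\le\rho(\W_{12})$.
\end{theorem}

\begin{proof}
Both spectral radii are less than one by Theorem \ref{conv}. Let $t>1$, $\varepsilon\in\{0,1\}$ and $h=\varepsilon P_1^\dag e$. Suppose that
\begin{equation}\label{res}
x-\TG(t)x=\varepsilon P_2^\dag e+tC_2h.
\end{equation}
Then $A^\dag Ax=x$. Put $w=x-B_1x-tC_1x=P_1^\dag(A+(t-1)S_1)x$, so that
\[
\TG(t)x=tK_2x-tC_2w,\qquad \HT(t)x=tK_2x-tB_2w.
\]
Equation \eqref{res} becomes
\[
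P_2^\dag\bigl[Ax-(t-1)(R_2-S_2)x-tS_2(w-h)-\varepsilon e\bigr]=0.
\]
Pre-multiplying by $P_1^\dag P_2$ and using \eqref{id}, we obtain
\[
(I-tP_1^\dag S_2)(w-h)=(t-1)P_1^\dag(R_2-S_2+S_1)x.
\]
Thus $(B_2-C_2)(w-h)=(t-1)E(t)x$. Adding $t(B_2-C_2)w$ to \eqref{res} gives
\begin{equation}\label{res2}
x-\HT(t)x=\varepsilon P_2^\dag e+tB_2h+t(t-1)E(t)x.
\end{equation}

\noindent Case (i): $E\ge0$. Let $1<t<1/\rho(W_{12})$ and $\varepsilon=1$. By Lemma \ref{symbol}(ii), equation \eqref{res} has a solution $x\ge P_2^\dag e$, which is admissible. By \eqref{res2}, $\HT(t)x\le x$, so $\rho(\W_{12})\le1/t$. Now let $t\uparrow1/\rho(W_{12})$.

\noindent Case (ii): $E\le0$. We may assume $\rho(W_{12})>0$. Let $t=1/\rho(W_{12})$ and $\varepsilon=0$. By Theorem \ref{pf}(i) and \eqref{eig}, equation \eqref{res} has a solution $x\ge0$, $x\ne0$. By \eqref{res2}, $\HT(t)x\ge x$, and Lemma \ref{symbol}(iii) applies.
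\end{proof}

In the non-singular setting, we obtain a test that uses only signs.

\begin{corollary}
Let $A=P_1-R_1+S_1=P_2-R_2+S_2$ be double weak regular splittings of a monotone matrix. Let $P_1$ be an $M$-matrix and let $S_2\le0$ be diagonal. If $R_2+S_2$ and $R_2-S_2+S_1$ are both non-negative or both non-positive, then $\rho(\W_{12})\le\rho(W_{12})$. If one is non-negative and the other non-positive, then $\rho(W_{12})\le\rho(\W_{12})$.
\end{corollary}

\begin{proof}
For $t>1$, the matrix $P_1-tS_2$ is a non-singular $M$-matrix. Hence $(I-tP_1^{-1}S_2)^{-1}P_1^{-1}=(P_1-tS_2)^{-1}\ge0$, and Theorem \ref{versus} applies.
\end{proof}

\section{Numerical results}

All values in this section come from closed formulas. The first example shows that HT-ADS can be slower than both individual iterations.

\begin{example}
Let $Z_p=\frac12e_pe_{p+1}^{\mathsf T}\in\R^{5\times5}$, with indices modulo $5$, and let $A=I-\sum_pZ_p$. Take $P_i=A+R_i-S_i$, where
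\[
R_1=0,\quad S_1=-Z_2-Z_4,\qquad R_2=Z_1+Z_3,\quad S_2=-Z_5.
\]
These are the regular splittings of Step 1 in Theorem \ref{sharp} for the walk $R_2S_1R_2S_1S_2$ in the HT pattern. Here $\ell_1=\ell_2=4$ and $d=5$. Step 1 and Corollary \ref{three} give
\[
\rho_1=\rho_2=2^{-5/4}\approx0.4204,\qquad \rho(\W_{12})=0.5.
\]
So the bound $\frac34\tau_1+\frac12\tau_2$ is attained.
\end{example}

\begin{example}
Let $A=(1\ \ 1)$ and
\[
P_1=2A,\quad R_1=(1\ \ 0),\quad S_1=(0\ \ {-1}),\qquad
P_2=3A,\quad R_2=(1\ \ 2),\quad S_2=(-1\ \ 0).
\]
Both splittings are double proper regular. Neither $R_2$ nor $S_2$ vanishes on $N(A)$, so the null space assumptions of \cite{nmm} fail. Both parts of Theorem \ref{min} apply. So does Theorem \ref{versus}, since $E(t)=\frac1{3(4+t)}\,e\,(2\ \ 1)\ge0$. The vector $e$ is an eigenvector of $B_1,C_1,B_2,C_2$, with eigenvalues $\frac14,\frac14,\frac12,\frac16$. Lemma \ref{symbol} then gives the following values.
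\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{cccc}
\hline
$\rho(\W_{12})$&$\rho(W_{12})$&$\rho(T_1)$&$\rho(T_2)$\\
\hline
$\frac{7+\sqrt{337}}{48}$&$\frac{13+\sqrt{265}}{48}$&$\frac{1+\sqrt{17}}8$&$\frac{3+\sqrt{33}}{12}$\\
$0.5283$&$0.6100$&$0.6404$&$0.7287$\\
\hline
\end{tabular}
\end{center}
\end{example}

\begin{example}
In Example 3.2 of \cite{nmm}, one has $P_1=5A$, $R_1=-S_1=2A$, $P_2=3A$ and $R_2=-S_2=A$. Thus we may take $\omega=\delta=\frac12$, and $\eta=\frac23$. The bound \eqref{old} is $0.7675$, while Theorem \ref{refined} gives $\Lambda(\frac14)\approx0.7287$. The actual value of $\rho(\W_{12})$ is $\frac23$.
\end{example}

\section{Conclusions}

We have studied ADS schemes with an arbitrary pattern, built from double proper weak regular splittings. The main findings are the following.
\begin{itemize}
\item Such a scheme has convergence factor less than one exactly when $A$ is semi-monotone (Theorem \ref{conv}).
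\item For at least two splittings with prescribed factors in $(0,1)$ and a prescribed regular subset, the linear program \eqref{lp} gives the exact worst case over semi-monotone matrices (Theorems \ref{upper} and \ref{sharp}).
\item When the second splitting is regular, Theorem \ref{refined} gives sharp bounds for TG-ADS and HT-ADS which imply \eqref{old} under fewer hypotheses. Theorems \ref{min} and \ref{versus} give further sufficient conditions for comparing the schemes.
\end{itemize}
All factors here are measured per full iteration, which costs one solve for each vertex of the pattern. We have not determined the worst case when both splittings are required to be regular and $\omega$ and $\delta$ are prescribed as well. In that situation Corollary \ref{three} and Theorem \ref{refined} both give upper bounds.

\end{document}
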